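# Exact Constants in Pointwise Adaptation to an Unknown Anisotropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the value at a point of a function of $d$ variables observed in Gaussian white noise. The function lies in an anisotropic Hölder ball with exponents at most one. Its effective smoothness is known, but the individual exponents are not. Such parameter sets are the exceptional sets of Klutchnikoff's optimality criterion, and adaptation over them costs an iterated logarithm. We characterize all continuous families of asymptotic constants that can be achieved on these sets, and we deduce the exact asymptotics of the minimax risk. For $d=2$ there is a best constant, the one suggested by counting bandwidths. For $d\ge3$ this constant is too small: the least favourable signals are peaks placed on a saddle, and if the radius is unknown no best estimator exists.

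**Keywords and phrases:** Gaussian white noise, anisotropic Hölder spaces, effective smoothness, exact constant, pointwise risk.

**AMS subject classification:** 62G05, 62G20.

## 1 Introduction

This paper determines the exact price, in pointwise estimation, of not knowing how the smoothness of a signal is shared among the coordinates.

Pointwise adaptation to an unknown smoothness costs a logarithmic factor (Lepski, 1990). Klutchnikoff (2014) made this statement precise for anisotropic Hölder spaces. He proved that the parameters at which a given competitor improves the order of his adaptive rate all have the same effective smoothness $\bar\beta=(\sum_i1/\beta_i)^{-1}$. They therefore lie in one level set $\mathcal L(\gamma)=\{\bar\beta=\gamma\}$, which his criterion treats as negligible. On this set an improvement is indeed possible. The minimax risk over the union of the corresponding balls has order

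$$\rho=\rho_\varepsilon=\big(\varepsilon^2\log\log(1/\varepsilon)\big)^{\gamma/(2\gamma+1)},$$

see Klutchnikoff (2005) and Goldenshluger and Lepski (2008). Here the axes are known; otherwise a full logarithm is unavoidable (Serdyukova, 2026).

The rate $\rho$ is common to all points of $\mathcal L(\gamma)$, so the estimators that achieve it must be compared through their constants. We ask: *which constants are achievable on the exceptional set, and is there a best one?*

Exact constants in pointwise adaptation were found by Lepski and Spokoiny (1997), Tsybakov (1998) and Klemelä and Tsybakov (2001), for scales with a single smoothness index. There the loss comes from the presence of a class with a faster rate, and no such class exists in $\mathcal L(\gamma)$. Bertin (2004, 2005) studied anisotropic Hölder classes under the sup-norm loss. The general results of Cai and Low (2004, 2005) and Juditsky and Nemirovski (2018) on finite collections of convex sets are optimal only up to multiplicative factors. To our knowledge, only the order of the risk on $\mathcal L(\gamma)$ was known.

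There is a natural guess. The level set gives rise to about $N=(\log(1/\varepsilon))^{d-1}$ essentially different bandwidths. One thus expects the risk to be the height of the tallest Hölder peak with squared $L_2$-norm $2\varepsilon^2\log N$. We prove that this is right for $d=2$ and wrong for every $d\ge3$. A peak placed at the bottom of a valley can be twice as steep across the valley. Fewer bandwidths fit a given valley, but the gain outweighs this loss. Our procedure detects such valleys and matches the resulting lower bound. As in Korostelev (1993) and Bertin (2004), we assume that the exponents are at most one. Larger exponents are not treated.

Section 2 sets the problem and Section 3 describes the procedure. The results are stated in Section 4 and proved in Section 5. The lemmas are proved in the appendix.

## 2 Achievable constants

### 2.1 Statistical framework

Let $d\ge2$. We observe

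$$Y_\varepsilon(\mathrm dx)=f(x)\,\mathrm dx+\varepsilon W(\mathrm dx),\qquad x\in(-1,1)^d,$$

and we estimate $f(0)$. Any other interior point is handled by translation.

It is convenient to use the inverse exponents $u_i=1/\beta_i\ge1$. For $\theta=(u,L)$, the Hölder ball $\mathbb H(\theta)$ consists of the functions $f:\mathbb R^d\to\mathbb R$ such that

$$\|f\|_\infty\le L,\qquad |f(x)-f(y)|\le L\sum_{i=1}^d|x_i-y_i|^{1/u_i}.$$

Fix $s=1/\gamma>d$ and $0<L_*\le L^*$. Let $\mathcal U$ be a compact convex subset, of dimension $d-1$, of $\{u\in[1,\infty)^d:\sum_iu_i=s\}$, and put

$$\Theta=\mathcal U\times[L_*,L^*].$$

For the scale $\prod_i(0,b_i]\times[L_*,L^*]$ of Klutchnikoff (2014), with $b_i\le1$ and $\gamma<\bar b$, the set $\mathcal L(\gamma)$ has this form. The words "interior", "measure" and "almost everywhere" refer to the affine hull of $\Theta$.

### 2.2 Achievability and optimality

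Fix $q\ge1$. For an estimator $\tilde f$ we set

$$R_\varepsilon(\tilde f,\theta)=\rho^{-1}\sup_{f\in\mathbb H(\theta)}\big(\mathbf E_f|\tilde f-f(0)|^q\big)^{1/q},\qquad \bar R(\tilde f,\theta)=\limsup_{\varepsilon\to0}R_\varepsilon(\tilde f,\theta).$$

**Definition 1.** *A function $c$ on $\Theta$ is* achievable *if some estimator satisfies $\bar R(\tilde f,\cdot)\le c$ on $\Theta$. An estimator $f^*$ is* optimal *if, for every estimator $\tilde f$, we have $\bar R(f^*,\cdot)\le\bar R(\tilde f,\cdot)$ almost everywhere.*

This carries over to constants Klutchnikoff's principle that an optimal procedure may be beaten only on a small set.

### 2.3 A pairwise condition

Let $\varphi_u(x)=(1-\sum_i|x_i|^{1/u_i})_+$. This is the extremal function of optimal recovery, see Donoho (1994) and Bertin (2004). Dirichlet's integral gives

$$\|\varphi_u\|_2^2=\frac{2^{d+1}\prod_i\Gamma(1+u_i)}{\Gamma(s+3)}=\frac{2}{s+2}\,\|\varphi_u\|_1.\tag{1}$$

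For $A\subseteq\{1,\dots,d\}$ and $m>0$, write $u(A)=\sum_{i\in A}u_i$ and

$$a(\theta;A,m)=\left(\frac{2m\,2^{u(A)}L^s}{\|\varphi_u\|_2^2}\right)^{1/(s+2)}.\tag{2}$$

When $|A|\le d-2$ we put

$$a_A(\theta)=a(\theta;A,d-1-|A|)=\left(\frac{(d-1-|A|)\,2^{u(A)}L^s\,\Gamma(s+3)}{2^d\prod_i\Gamma(1+u_i)}\right)^{1/(s+2)}.$$

The guess described in the introduction is $a_\emptyset$.

A pair $(A,A')$ of disjoint sets, each with at most $d-2$ elements, is *compatible* with $(\theta,\theta')$ if

$$u_i\le u_i'\quad(i\in A),\qquad u_i'\le u_i\quad(i\in A').\tag{3}$$

We define

$$\Omega(\theta,\theta')=\max_{(A,A')\text{ compatible}}\{a_A(\theta)+a_{A'}(\theta')\},\qquad c_0(\theta)=\tfrac12\Omega(\theta,\theta).$$

The function $\Omega$ is bounded and upper semicontinuous. The function $c_0$ is continuous, since (3) always holds on the diagonal. Achievability will be governed by the condition

$$c(\theta)+c(\theta')\ge\Omega(\theta,\theta')\qquad\text{for all }\theta,\theta'\in\Theta.\tag{C}$$

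## 3 Estimation procedure

In this section $c$ is a continuous function satisfying (C), and $\varepsilon$ is small.

### 3.1 Grid and linear estimators

Put

$$T=\log(1/\varepsilon),\qquad\delta=1/\log T,\qquad\eta=(\log T)^2/T.$$

Let $\Theta_\varepsilon$ be the product of a maximal $(\delta/T)$-separated subset of $\mathcal U$, for the sup-norm, and a maximal $\delta$-separated subset of $[L_*,L^*]$. Two points of $\Theta_\varepsilon$ are *close* if $|u-u'|_\infty\le\eta$, and *distant* otherwise.

Products and maxima of vectors are taken coordinatewise, and $z^u=(z^{u_1},\dots,z^{u_d})$ for $z>0$. We describe kernels through auxiliary random vectors. If $X$ has a square integrable density $p_X$ supported in $(-1,1)^d$, we write

$$\hat f[X]=\int p_X(x)\,Y_\varepsilon(\mathrm dx).$$

This statistic depends only on the law of $X$. Throughout, $V$ is uniform on $[-1,1]^d$ and independent of the other auxiliary variables.

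### 3.2 Admissible parameters and saturated directions

Set $r=\rho^u/T$ and $r'=\rho^{u'}/T$. Let $\mathcal W$ be the set of the vectors $r\vee r'$ associated with distant pairs, and let $G=\varepsilon^s\mathbb Z^d\cap[-\sqrt\rho,\sqrt\rho]^d$. With $e_i$ the $i$th basis vector, we measure the oscillation of the signal in direction $i$ by

$$\hat\omega_i(z)=\max\big\{|\hat f[x+wV]-\hat f[y+wV]|:\ w\in\mathcal W,\ x,y\in G,\ y-x\in[-z,z]e_i\big\}.$$

The *admissible* parameters, and the *saturated* directions of a parameter, are

$$\mathcal A=\{\theta\in\Theta_\varepsilon:\hat\omega_i(\rho^{u_i}/T)\le2\delta\rho\ \text{ for all }i\},\qquad \mathcal S(\theta)=\{i:\hat\omega_i(T\rho^{u_i})>4\delta\rho\}.$$

### 3.3 Collection of pairwise estimators

To each unordered pair $\{\theta,\theta'\}$ of grid points, possibly equal, we attach an estimator $\hat f_{\theta,\theta'}=\hat f_{\theta',\theta}$, a level $\alpha$ for $\theta$ and a level $\alpha'$ for $\theta'$. Arbitrary choices are made by a fixed non-random rule. The last term of each estimator uses the wider bandwidth in every direction, an idea of Kerkyacharian, Lepski and Picard (2001) on which Klutchnikoff (2014) also relies.

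**Close pairs.** Take $h=(\rho/\log\log T)^u$, $h'=(\rho/\log\log T)^{u'}$ and $\alpha=\alpha'=0$. Set

$$\hat f_{\theta,\theta'}=\hat f[hV]+\hat f[h'V]-\hat f[(h\vee h')V].$$

**Distant pairs: bandwidths.** Split the directions into

$$I=\{i:u_i<u_i'-\eta\},\qquad I'=\{i:u_i'<u_i-\eta\},\qquad J=\{i:|u_i-u_i'|\le\eta\}.$$

Put $B=I\cap\mathcal S(\theta)$ and $m=\max(d-1-|B|-|J|,\,2^{-s})$. Given a partition $J=J_1\sqcup J_1'$, put

$$A=B\cup J_1,\qquad\alpha=a(\theta;A,m),\qquad H=(\alpha\rho/L)^u.$$

Define $B',m',A',\alpha',H'$ symmetrically. We choose the partition so that

$$H_i\ge H_i'\quad(i\in J_1),\qquad H_i'\ge H_i\quad(i\in J_1').\tag{4}$$

Such a partition exists. Enlarging $J_1$ increases $\alpha$ and decreases $\alpha'$, so the map $J_1\mapsto\{i\in J:H_i\ge H_i'\}$ is increasing. Its iterates starting from $\emptyset$ therefore reach a fixed point.

Let $h_i$ be the smallest integer power of $1+\delta$ that is at least

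$$\max(2^{-u_i}H_i,\,H_i')\quad\text{if }i\in A,\qquad\qquad H_i\quad\text{if }i\notin A.$$

Define $h'$ symmetrically.

**Distant pairs: kernels.** Choose a nonnegative $d\times d$ matrix $(p_{ij})$ with row sums $u_i$, column sums $u_j'$ and $p_{ii}=u_i\wedge u_i'$. Let $g_{ij}$ and $g_0$ be independent standard gamma variables with shapes $p_{ij}$ and $2$, where shape $0$ means the value $0$. Let $\Sigma$ be their total sum, and let $\sigma_1,\dots,\sigma_d$ be independent uniform signs. Put

$$D_i=\frac1\Sigma\sum_jg_{ij},\qquad D_i'=\frac1\Sigma\sum_jg_{ji},\qquad Z_i=\sigma_iD_i^{u_i},\qquad Z_i'=\sigma_i(D_i')^{u_i'}.$$

Let $M^0_i=h_iZ_i$ for $i\in I\cup J_1$, and $M^0_i=h_i'Z_i'$ for $i\in I'\cup J_1'$. We set

$$X=hZ+rV,\qquad X'=h'Z'+r'V,\qquad M=M^0+(r\vee r')V,$$

$$\hat f_{\theta,\theta'}=\hat f[X]+\hat f[X']-\hat f[M].$$

### 3.4 Final estimator

Let $\tau(\theta,\theta')=(s\alpha+2\alpha')/(s+2)$, so that $\tau(\theta,\theta')+\tau(\theta',\theta)=\alpha+\alpha'$. The estimator $\hat f$ is the projection onto $[-L^*,L^*]$ of

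$$\check f=\min_{\theta\in\mathcal A}\ \max_{\theta'\in\mathcal A}\ \big\{\hat f_{\theta,\theta'}+\rho\,c(\theta)-\rho\,\tau(\theta,\theta')\big\},$$

with $\hat f=0$ if $\mathcal A=\emptyset$. This way of combining pairwise linear estimators follows Juditsky and Nemirovski (2018).

## 4 Main results

**Theorem 1.** *Let $\tilde f$ be any estimator.*

*(i) If $c$ is continuous and $\bar R(\tilde f,\cdot)\le c$ almost everywhere, then $c$ satisfies (C).*

*(ii) We have $\bar R(\tilde f,\cdot)\ge c_0$ almost everywhere.*

*Both statements remain true when $\varepsilon$ is restricted to a sequence tending to $0$.*

**Theorem 2.** *Let $c$ be continuous and satisfy (C). For every $q\ge1$, the estimator of Section 3 satisfies*

$$\limsup_{\varepsilon\to0}\ \sup_{\theta\in\Theta}\ \{R_\varepsilon(\hat f,\theta)-c(\theta)\}\le0.$$

**Corollary 1.** *A continuous function is achievable if and only if it satisfies (C). Moreover,*

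$$\lim_{\varepsilon\to0}\ \inf_{\tilde f}\ \sup_{\theta\in\Theta}R_\varepsilon(\tilde f,\theta)=\tfrac12\max_{\Theta\times\Theta}\Omega.$$

**Corollary 2.** *An optimal estimator exists if and only if $c_0$ satisfies (C). If $d=2$, it exists and its constant is $a_\emptyset$. If $d\ge3$ and $L_*<L^*$, it does not exist.*

**Corollary 3.** *If $d\ge3$, then $a_\emptyset<c_0<\frac32a_\emptyset$ on $\Theta$. The ratio $c_0/a_\emptyset$ tends to $3/2$ as $d\to\infty$, uniformly in $\gamma$ and $\theta$.*

### 4.1 Remarks

First, apply Corollary 1 to small neighbourhoods of a point $\theta$. By upper semicontinuity of $\Omega$, the local minimax constant at $\theta$ is $c_0(\theta)$. The failure of the guess $a_\emptyset$ thus persists when the exponents are known up to an arbitrarily small fixed error.

Second, the formulas are simple in low dimension. For $d=2$ and $b=(1,1)$, log-convexity of $\Gamma$ shows that the minimax constant on $\mathcal L(\gamma)$ is

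$$\left(\frac{(L^*)^s\,\Gamma(s+3)}{4\,\Gamma(1+s/2)^2}\right)^{1/(s+2)}.$$

For $d=3$ and $u_1\ge u_2\ge u_3$,

$$c_0(\theta)=\frac{2^{u_1/(s+2)}+2^{u_2/(s+2)}}2\left(\frac{L^s\,\Gamma(s+3)}{8\prod_i\Gamma(1+u_i)}\right)^{1/(s+2)}.$$

Third, $\Omega$ has a geometric meaning. Near the origin, the background signal in the lower bound is essentially the saddle

$$L\sum_{i\in A}|x_i|^{1/u_i}-L'\sum_{i\in A'}|x_i|^{1/u_i'}.$$

A positive peak added to it may have Hölder constant $2L$ in the directions of $A$, which gives the factor $2^{u(A)}$. Its exponents in these directions are then imposed, and only $d-1-|A|$ free parameters are left to hide it in the noise. Negative peaks use $A'$ in the same way.

Fourth, an optimal estimator may fail to exist even when the radius is known. Take $d\ge3$, $b=(1,\dots,1)$ and $L_*=L^*=1$. If $s\to\infty$ and $u/s\to x$, Stirling's formula gives $a_A\to2^{x(A)}\prod_ix_i^{-x_i}$. Choose $x=(0.95,0.05,0,\dots,0)$, $x'=(1,0,\dots,0)$, $A=\{1\}$ and $A'=\emptyset$. Then $\liminf\Omega(\theta,\theta')>3.35$, whereas Corollary 3 gives $\limsup\{c_0(\theta)+c_0(\theta')\}<3.33$. So $c_0$ violates (C) for all small $\gamma$.

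Finally, these constants can be achieved while keeping the adaptive rate on all rougher classes. Take $\Theta=\mathcal L(\gamma)$. Let $f^K$ be the estimator of Klutchnikoff (2014, Theorem 2) for the moment $2q$. Its risk is at most a constant times $(\varepsilon^2T)^{\bar\beta/(2\bar\beta+1)}$, uniformly over his scale. Project $\hat f$ onto $[f^K-T\rho,\,f^K+T\rho]$. The resulting estimator keeps that rate at every $\beta$ with $\bar\beta<\gamma$. On $\Theta$ the projection increases the error by at most $|f^K-f(0)|^2/(T\rho)$, whose $L_q$-norm is $o(\rho)$.

## 5 Proofs

### 5.1 Basic notations

Constants $C$ and remainders $o(\cdot)$ are uniform in the signal and in the parameters. We often use that

$$\rho^{s+2}=\varepsilon^2\log T,\qquad\log(1/\rho)\asymp T,\qquad\rho^\eta=o(T^{-k})\ \text{ for every }k.$$

Since all points of $\mathcal U$ have the same sum,

$$\sum_iu_i\wedge u_i'\le s-|u-u'|_\infty,\qquad\sum_iu_i\vee u_i'\ge s+|u-u'|_\infty.\tag{5}$$

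The symbol $\mathsf E$ denotes expectation over the auxiliary variables only. Thus $\hat f[X]=\mathsf Ef(X)+\xi[X]$, where $\xi[X]=\varepsilon\int p_X\,\mathrm dW$.

### 5.2 Auxiliary results

**Lemma 1.** *Fix an estimator, and let $\bar R(\theta)$ be the upper limit of its normalized risk along a sequence $\varepsilon\to0$. Let $E,E'\subseteq\Theta$ be Borel sets of positive measure. Suppose that $(A,A')$ is compatible with every point of $E\times E'$, with strict inequalities in (3). Then*

$$\sup_E\bar R+\sup_{E'}\bar R\ \ge\ \inf_Ea_A+\inf_{E'}a_{A'}.$$

**Lemma 2.** *Carry out the construction of § 3.3 for a distant pair and arbitrary fixed sets $B\subseteq I$, $B'\subseteq I'$. For small $\varepsilon$, the following statements and their symmetric versions hold.*

*(a) For all $i$, we have $h_i\asymp\rho^{u_i}$ and $Lh_i^{1/u_i}\le(1+\delta)\alpha\rho$. For $i\in A$, we have $h_i\ge h_i'$ and*

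$$Lh_i^{1/u_i}+L(h_i-h_i')^{1/u_i}\le(1+\delta)\alpha\rho.$$

*(b) We have $\mathsf E|Z_i|^{1/u_i}=u_i/(s+2)$ and $\mathsf E|Z_i-Z_i'|\le2|u_i-u_i'|$.*

*(c) The standard deviation of $\xi[X]$ is at most $\dfrac{2\alpha\rho}{(s+2)\sqrt{2m\log T}}$. Those of $\xi[M]$ and of $\xi[x+(r\vee r')V]$, $x\in G$, are at most $\rho/T^2$.*

*(d) We have $\alpha+\alpha'\le c(\theta)+c(\theta')+o(1)$.*

In the next three lemmas, $f\in\mathbb H(u^0,L^0)$ with $(u^0,L^0)\in\Theta$. We fix a grid point $\theta=(u,L)$ such that $|u-u^0|_\infty\le\delta/T$ and $|L-L^0|\le\delta$. For $|z|\le1$ we have $|z|^{1/u_i^0}\le e^{s\delta}|z|^{1/u_i}+\varepsilon$, as one sees by separating the cases $|z|\ge\varepsilon^s$ and $|z|<\varepsilon^s$. Hence

$$|f(x)-f(y)|\le(1+C\delta)L\sum_i|x_i-y_i|^{1/u_i}+C\varepsilon\qquad\text{if }|x-y|_\infty\le1.\tag{6}$$

Put $f_w(x)=\mathsf Ef(x+wV)$. This function also satisfies (6). Define $\omega_i$ in the same way as $\hat\omega_i$, with $f_w(x)$ in place of $\hat f[x+wV]$. Let $\mathcal E$ be the event that $|\xi[x+wV]|\le\delta\rho/2$ for all $x\in G$ and $w\in\mathcal W$.

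**Lemma 3.** *We have $\mathbf P_f(\mathcal E^c)=o(\rho^q)$. For small $\varepsilon$ there are non-random sets $\mathcal V_1,\dots,\mathcal V_d\subset\mathbb R$, of diameter at most $\eta$, such that on $\mathcal E$:*

*(a) $\theta\in\mathcal A$;*

*(b) if $i\notin\mathcal S(\theta)$, then $\omega_i(T\rho^{u_i})\le5\delta\rho$;*

*(c) if $\theta'\in\mathcal A$ and $i\in\mathcal S(\theta')$, then $u_i'\in\mathcal V_i$.*

**Lemma 4.** *On $\mathcal E$, for every $\theta'$ distant from $\theta$,*

$$|\mathsf Ef(X)+\mathsf Ef(X')-\mathsf Ef(M)-f(0)|\le\frac{s}{s+2}\,\alpha\rho+o(\rho).$$

**Lemma 5.** *There is a random variable $\Delta\ge0$ with $(\mathbf E_f\Delta^q)^{1/q}=o(\rho)$ such that, on $\mathcal E$,*

$$|\hat f_{\theta,\theta'}-f(0)|\le\rho\,\tau(\theta,\theta')+\Delta\qquad\text{for all }\theta'\in\mathcal A.$$

### 5.3 Proof of Theorem 1

It is enough to work along a sequence. We first check that $\bar R=\bar R(\tilde f,\cdot)$ is then Borel. Take $f\in\mathbb H(\theta)$, mollify it, and multiply it by a constant slightly smaller than one. The result is bounded, Lipschitz and uniformly close to $f$, and it belongs to $\mathbb H(\theta')$ for all $\theta'\in\Theta$ near $\theta$. By Fatou's lemma applied to likelihood ratios, the risk is lower semicontinuous in $f$. Hence $R_\varepsilon(\tilde f,\cdot)$ is lower semicontinuous, and $\bar R$ is Borel.

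For disjoint sets $A,A'$ with at most $d-2$ elements each, there is a vector $\zeta\in\mathbb R^d$ with zero sum that is positive on $A$ and negative on $A'$.

(i) Let $(A,A')$ be compatible with $(\theta,\theta')$. We must show that $c(\theta)+c(\theta')\ge a_A(\theta)+a_{A'}(\theta')$. Contracting both points slightly towards an interior point of $\Theta$ preserves (3) and makes them interior. Adding a small positive multiple of $\zeta$ to $u'$ then makes (3) strict. By continuity it suffices to treat this case. Apply Lemma 1 to the intersections of $\{\bar R\le c\}$ with small balls around $\theta$ and $\theta'$, and let the radii tend to zero.

(ii) Suppose that $E_0=\{\bar R\le c_0-\varkappa\}$ has positive measure for some $\varkappa>0$. Let $\theta$ be a density point of $E_0$ in the interior of $\Theta$, and let $(A,A')$ attain $\Omega(\theta,\theta)$. Consider the balls of radius $kt$ around $\theta$ and $\theta+t(\zeta,0)$. If $k>0$ is fixed and small, (3) is strict between these balls. For small $t>0$, both meet $E_0$ in sets of positive measure. Applying Lemma 1 to these sets and letting $t\to0$ gives $2c_0(\theta)-2\varkappa\ge\Omega(\theta,\theta)$, a contradiction. ∎

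### 5.4 Proof of Theorem 2

Take $f$ and $\theta$ as in § 5.2 and work on $\mathcal E$, where $\theta\in\mathcal A$. Choosing $\theta$ in the outer minimum and using Lemma 5, we get

$$\check f\le f(0)+\rho\,c(\theta)+\Delta.$$

Now let $\theta'$ attain the outer minimum, and choose $\theta$ in the inner maximum. This gives

$$\begin{aligned}\check f&\ge\hat f_{\theta,\theta'}+\rho\,c(\theta')-\rho\,\tau(\theta',\theta)\\&\ge f(0)-\Delta+\rho\,\big(c(\theta')-\alpha-\alpha'\big)\\&\ge f(0)-\Delta-\rho\,c(\theta)-o(\rho).\end{aligned}$$

The last step uses Lemma 2(d) if the pair is distant, and $c>0$ if it is close.

Projection onto $[-L^*,L^*]$ does not increase the error, and on $\mathcal E^c$ the error of $\hat f$ is at most $2L^*$. Therefore

$$\big(\mathbf E_f|\hat f-f(0)|^q\big)^{1/q}\le\rho\,c(\theta)+o(\rho)+(\mathbf E_f\Delta^q)^{1/q}+2L^*\,\mathbf P_f(\mathcal E^c)^{1/q}.$$

The last two terms are $o(\rho)$, and $c(\theta)=c(u^0,L^0)+o(1)$ by uniform continuity. ∎

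### 5.5 Proof of the corollaries

*Corollary 1.* The first statement combines Theorems 1(i) and 2. For the second, apply them to constant functions, using the version of Theorem 1 along sequences for the lower limit.

*Corollary 3.* Since $s>d$, some $u_i$ exceeds $1$. For $d\ge3$ we then have $(d-2)2^{u_i}>d-1$, so $a_{\{i\}}>a_\emptyset$ and $c_0>a_\emptyset$. Next,

$$a_A/a_\emptyset\le2^{u(A)/(s+2)}\le1+u(A)/(s+2).$$

Together with $u(A)+u(A')\le s$, this gives $c_0<\frac32a_\emptyset$. Finally, take $A'=\emptyset$ and let $A$ index the $d-2$ largest $u_i$. Then

$$a_A/a_\emptyset\ge\big(2^{s(1-2/d)}/(d-1)\big)^{1/(s+2)},$$

which tends to $2$ as $d\to\infty$, uniformly in $s>d$.

*Corollary 2.* If $c_0$ satisfies (C), Theorems 2 and 1(ii) provide an optimal estimator.

For the converse, fix $\theta_0\in\Theta$ and $\varkappa>0$. Since $\Omega$ is bounded and upper semicontinuous, the function $\theta\mapsto c_0(\theta_0)+\varkappa+k|\theta-\theta_0|$ satisfies (C) for large $k$. Hence $c_0$ is the infimum of the continuous achievable functions. By Lindelöf's property, it is the infimum of countably many of them. An optimal estimator thus satisfies $\bar R\le c_0$ almost everywhere, and $c_0$ satisfies (C) by Theorem 1(i).

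If $d=2$, then $\Omega(\theta,\theta')=a_\emptyset(\theta)+a_\emptyset(\theta')$, so $c_0=a_\emptyset$ satisfies (C).

Let $d\ge3$ and $L_*<L^*$. For disjoint sets $A\ne A'$ with at most $d-2$ elements each, the equation $a_A=a_{A'}$ prescribes the value of $u(A)-u(A')$. This linear function is not constant on $\mathcal U$, so we can choose $u\in\mathcal U$ that solves none of these equations. By Corollary 3, a pair attaining $\Omega$ on the diagonal at this $u$ is not $(\emptyset,\emptyset)$. We may thus order it so that $a_A>a_{A'}$. For $\theta=(u,L^*)$ and $\theta'=(u,L_*)$ we obtain

$$\Omega(\theta,\theta')-c_0(\theta)-c_0(\theta')\ge\tfrac12\big(a_A(u,1)-a_{A'}(u,1)\big)\Big((L^*)^{\frac s{s+2}}-L_*^{\frac s{s+2}}\Big)>0.$$

So $c_0$ violates (C). ∎

## A Proof of Lemma 1

By inner regularity we may assume that $E$ and $E'$ are compact. Put $m=d-1-|A|\ge1$. By Fubini's theorem there is $(u,L)\in E$ such that the slice

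$$S=\{v:(v,L)\in E,\ v_i=u_i\text{ for }i\in A\}$$

has positive $m$-dimensional measure. Let $\pi$ be the uniform law on $S$. Define $(u',L')$, $S'$ and $\pi'$ symmetrically. Fix $\kappa\in(0,1)$. In this proof, $\alpha=\kappa\inf_Ea_A$ and $\alpha'=\kappa\inf_{E'}a_{A'}$.

**The hypotheses.** The background is $F=F^+-F^-$, where

$$F^+(x)=\min\Big(\kappa L\sum_{i\in A}|x_i|^{1/u_i},\ \alpha\rho\Big),\qquad F^-(x)=\min\Big(\kappa L'\sum_{i\in A'}|x_i|^{1/u_i'},\ \alpha'\rho\Big).$$

For $v\in S$, let $f_v=F+\psi_v$ with

$$\psi_v(x)=\Big(\alpha\rho-2\kappa L\sum_{i\in A}|x_i|^{1/v_i}-\kappa L\sum_{i\notin A}|x_i|^{1/v_i}\Big)_+.$$

Then $f_v(0)=\alpha\rho$ and

$$F^++\psi_v=\max\Big(F^+,\ \alpha\rho-\kappa L\sum_{i=1}^d|x_i|^{1/v_i}\Big).$$

This maximum satisfies the Hölder condition with parameters $(v,\kappa L)$, because both of its terms do.

The function $F^-$ varies only in the directions $i\in A'$. For these, $\vartheta=u_i'/v_i$ is smaller than $1$, and it is bounded away from $1$ by compactness. The increment of $F^-$ over a step $ze_i$ is at most

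$$\min(L'|z|^{1/u_i'},\alpha'\rho)\le(L')^\vartheta(\alpha'\rho)^{1-\vartheta}|z|^{1/v_i}=o(1)\,|z|^{1/v_i}.$$

Since also $\|f_v\|_\infty\le C\rho$, we have $f_v\in\mathbb H(v,L)$ for all $v\in S$ once $\varepsilon$ is small.

**The mixture.** A change of variables and (2) give

$$\|\psi_v\|_2^2=(\alpha\rho)^{s+2}(\kappa L)^{-s}2^{-u(A)}\|\varphi_v\|_2^2\le2\kappa^2m\,\varepsilon^2\log T.$$

Bounding the volume of the intersection of the supports and using (5), we get

$$\langle\psi_v,\psi_{\tilde v}\rangle\le C\rho^{2+\sum_iv_i\vee\tilde v_i}\le C\varepsilon^2(\log T)\,\rho^{|v-\tilde v|_\infty}.$$

We use the classical truncated second moment method, see Ingster and Suslina (2003). Let $\Lambda_v=\mathrm d\mathbf P_{f_v}/\mathrm d\mathbf P_F$ and $\tilde\Lambda_v=\Lambda_v\mathbf 1\{\Lambda_v\le T^{\kappa m}\}$. Under $\mathbf P_{f_v}$, the variable $\log\Lambda_v$ is Gaussian, with mean at most $\kappa^2m\log T$ and variance at most $2m\log T$. By Chebyshev's inequality, $\mathbf E_F\tilde\Lambda_v\to1$ uniformly in $v$.

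If $|v-\tilde v|_\infty>\eta$, then

$$\mathbf E_F\tilde\Lambda_v\tilde\Lambda_{\tilde v}\le\exp\big(\varepsilon^{-2}\langle\psi_v,\psi_{\tilde v}\rangle\big)=1+o(1).$$

The remaining pairs have $\pi\otimes\pi$-measure at most $C\eta^m$, and for them the expectation is at most $T^{\kappa m}$. Hence

$$\mathbf E_F\Big(\int\tilde\Lambda_v\,\pi(\mathrm dv)\Big)^2\le1+o(1)+C\eta^mT^{\kappa m}=1+o(1).$$

So $\int\tilde\Lambda_v\,\pi(\mathrm dv)\to1$ in $L_2(\mathbf P_F)$. Since $\mathbf E_F(\Lambda_v-\tilde\Lambda_v)\to0$ uniformly, the total variation distance between $\int\mathbf P_{f_v}\,\pi(\mathrm dv)$ and $\mathbf P_F$ tends to $0$.

**Conclusion.** Let $Q$ be the projection of $\tilde f/\rho$ onto $[-\alpha',\alpha]$. Since $q\ge1$,

$$0\le\mathbf E_{f_v}(\alpha-Q)\le\min\big\{R_\varepsilon(\tilde f,(v,L)),\ \alpha+\alpha'\big\}.$$

Integrate with respect to $\pi$. The reverse Fatou lemma and the convergence in total variation give

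$$\limsup\mathbf E_F(\alpha-Q)\le\sup_E\bar R.$$

The symmetric argument, with negative peaks indexed by $S'$ on the same background $F$, gives $\limsup\mathbf E_F(\alpha'+Q)\le\sup_{E'}\bar R$. Add the two inequalities and let $\kappa\to1$. ∎

## B Proof of Lemma 2

(a) The levels $\alpha,\alpha'$ are bounded away from $0$ and $\infty$, so $H_i\asymp\rho^{u_i}$ and $H_i'\asymp\rho^{u_i'}$. For $i\in A$ we have $H_i'\le H_i$. This is (4) when $i\in J_1$, and it follows from $H_i'/H_i\le C\rho^\eta$ when $i\in B$. Thus $2^{-u_i}H_i\le h_i\le(1+\delta)H_i$ for all $i$, which gives the first two claims.

Let $i\in A$. Then $i\notin A'$, so $h_i'$ is the rounding of $H_i'$ and $h_i\ge h_i'$. If $H_i'\ge2^{-u_i}H_i$, then $h_i=h_i'$. Otherwise $Lh_i^{1/u_i}\le(1+\delta)\alpha\rho/2$. The last claim follows in both cases.

(b) The vector $(D_1,\dots,D_d,g_0/\Sigma)$ has the Dirichlet law with parameters $(u_1,\dots,u_d,2)$. Hence $\mathsf ED_i=u_i/(s+2)$, and a change of variables shows that $Z$ has density $\varphi_u/\|\varphi_u\|_1$. Moreover,

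$$\mathsf E|D_i-D_i'|\le\frac{\sum_{j\ne i}(p_{ij}+p_{ji})}{s+2}=\frac{|u_i-u_i'|}{s+2}.$$

On $[0,1]\times[1,s]$, the map $(z,v)\mapsto z^v$ is $s$-Lipschitz in $z$ and $1$-Lipschitz in $v$. This gives the bound on $\mathsf E|Z_i-Z_i'|$.

(c) Adding an independent vector does not increase the $L_2$-norm of a density. We have $\prod_ih_i\ge2^{-u(A)}(\alpha\rho/L)^s$, and (2) can be written as

$$2m\,\varepsilon^2\log T=(\alpha\rho)^2\,2^{-u(A)}(\alpha\rho/L)^s\,\|\varphi_u\|_2^2.$$

The standard deviation of $\xi[X]$ is therefore at most

$$\frac{\varepsilon\|\varphi_u\|_2}{\|\varphi_u\|_1(\prod_ih_i)^{1/2}}\le\frac{\|\varphi_u\|_2^2}{\|\varphi_u\|_1}\cdot\frac{\alpha\rho}{\sqrt{2m\log T}},$$

and (1) gives the first bound. By (5), $\prod_i(r_i\vee r_i')\ge T^{-d}\rho^{s-\eta}$. The other standard deviations are thus at most $\varepsilon T^{d/2}\rho^{(\eta-s)/2}\le\rho/T^2$.

(d) If $|A|\le d-2$, then $m\le d-1-|A|$ and $\alpha\le a_A(\theta)$. Otherwise $m=2^{-s}$ and $\alpha\le a_\emptyset(\theta)$; in this case replace $A$ by $\emptyset$. Do the same with $A'$. Then $\alpha+\alpha'\le a_A(\theta)+a_{A'}(\theta')$, where $A,A'$ are disjoint, have at most $d-2$ elements each, and satisfy (3) up to an error $\eta$.

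If (d) failed, we could extract a sequence $\varepsilon\to0$ along which these sets are fixed and $(\theta,\theta')$ converges. In the limit, $(A,A')$ would be a compatible pair violating (C). ∎

## C Proof of Lemma 3

There are at most $e^{CT}$ pairs $(x,w)$. By Lemma 2(c),

$$\mathbf P_f(\mathcal E^c)\le2\exp(CT-\delta^2T^4/8)=o(\rho^q).$$

On $\mathcal E$ we have $|\hat\omega_i(z)-\omega_i(z)|\le\delta\rho$ for all $z\ge0$, which gives (b). By (6), $\omega_i(\rho^{u_i}/T)\le C\rho T^{-1/s}+C\varepsilon\le\delta\rho$, which gives (a). Statement (c) holds with

$$\mathcal V_i=\{v\in\mathbb R:\ \omega_i(\rho^v/T)\le3\delta\rho<\omega_i(T\rho^v)\}.$$

Since $\omega_i$ is nondecreasing, any $v,\tilde v\in\mathcal V_i$ satisfy $\rho^v/T<T\rho^{\tilde v}$. The diameter of $\mathcal V_i$ is therefore at most $2\log T/\log(1/\rho)\le\eta$. ∎

## D Proof of Lemma 4

Put $\mu_i=u_i/(s+2)$ and $w=r\vee r'$, and note that $r_i^{1/u_i}=o(\rho)$. By (6) and Lemma 2(b),

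$$|\mathsf Ef(X)-f(0)|\le\sum_{i=1}^d\mu_iLh_i^{1/u_i}+o(\rho).\tag{7}$$

Since $0\le w_i-r_i'\le r_i$, inequality (6) also gives $\mathsf Ef(X')=\mathsf Ef_w(h'Z')+o(\rho)$. On the other hand, $\mathsf Ef(M)=\mathsf Ef_w(M^0)$. We pass from $h'Z'$ to $M^0$ one coordinate at a time. The coordinates that change are those of $I\cup J_1=(I\setminus B)\cup A$, and all intermediate points lie in $[-C\rho,C\rho]^d$.

Let $i\in I\setminus B$, so that $i\notin\mathcal S(\theta)$. The step has length at most $h_i+h_i'\le C\rho^{u_i}$. Round both endpoints coordinatewise to $G$. This changes the values of $f_w$ by at most $C\varepsilon$. The rounded points differ only in coordinate $i$, and by at most $C\rho^{u_i}+\varepsilon^s\le T\rho^{u_i}$. By Lemma 3(b), the step contributes at most $5\delta\rho+C\varepsilon=o(\rho)$.

Let $i\in A$. Then

$$|h_iZ_i-h_i'Z_i'|\le(h_i-h_i')|Z_i|+h_i'|Z_i-Z_i'|.$$

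By (6), subadditivity of $z\mapsto z^{1/u_i}$ and Jensen's inequality, the step contributes at most

$$\mu_iL(h_i-h_i')^{1/u_i}+C\big(h_i'\,\mathsf E|Z_i-Z_i'|\big)^{1/u_i}+o(\rho).$$

The middle term is $o(\rho)$. Indeed, if $i\in B$ then $h_i'\le C\rho^{u_i+\eta}$. If $i\in J_1$ then $h_i'\le h_i$ and $\mathsf E|Z_i-Z_i'|\le2\eta$.

Add these contributions to (7). By Lemma 2(a), the total is at most $(1+\delta)\alpha\rho\sum_i\mu_i+o(\rho)$, and $\sum_i\mu_i=s/(s+2)$. ∎

## E Proof of Lemma 5

For standard Gaussian variables $\xi_1,\dots,\xi_N$ with arbitrary dependence, the union bound gives

$$\Big\|\Big(\max_{k\le N}|\xi_k|-\sqrt{2\log N}\Big)_+\Big\|_{L_q}\le C.\tag{8}$$

We also need a counting bound. Confine $k$ given coordinates of $u'$ to intervals of length $2\eta$. The number of such $\theta'\in\Theta_\varepsilon$ is at most

$$C\,T^{(d-1-k)_+}(\log T)^{3d}.\tag{9}$$

To see this, delete one coordinate of $u'$, an unconfined one if possible. The projected points remain $\delta/(dT)$-separated. Each confined coordinate then contributes a factor $C(\log T)^3$, each other coordinate a factor $CT\log T$, and the radius a factor $C\log T$.

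**Close pairs.** Here $\tau(\theta,\theta')=0$. Since $0\le(h_i\vee h_i')-h_i'\le h_i$, inequality (6) gives

$$|\mathsf Ef(hV)-f(0)|+|\mathsf Ef(h'V)-\mathsf Ef((h\vee h')V)|\le C\rho/\log\log T.$$

Each of the three noise terms has standard deviation at most $\rho(\log\log T)^{s/2}/\sqrt{\log T}$. By (9), there are at most $C(\log T)^{3d}$ points close to $\theta$. By (8), the largest of all these noise terms has $L_q$-norm $o(\rho)$.

**Distant pairs.** Consider all triples $(\theta',B,B')$ such that $\theta'$ is distant from $\theta$, $B\subseteq I$, $B'\subseteq I'$, and $u_i'\in\mathcal V_i$ for every $i\in B'$. This family is non-random, and each triple determines the laws of $X$, $X'$ and $M$. By Lemma 3(c), on $\mathcal E$ the family contains every triple that the procedure uses with $\theta'\in\mathcal A$. The maxima below are taken over the whole family.

There are at most $T^C$ triples. By Lemma 2(c) and (8), $\max|\xi[M]|$ has $L_q$-norm $o(\rho)$.

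Since $\theta$ is fixed, the law of $X$ depends only on $h$. By Lemma 2(a) and the rounding, $h$ takes at most $C\delta^{-d}$ values. The standard deviation of $\xi[X]$ is at most $C\rho/\sqrt{\log T}$. So $\max|\xi[X]|$ also has $L_q$-norm $o(\rho)$.

Finally, group the triples according to $(B',J)$, which takes boundedly many values. Within a group, $m'$ is fixed and the coordinates of $u'$ in $B'\cup J$ are confined. By (9), the group has at most $CT^{m'}(\log T)^{3d}$ elements. Applying Lemma 2(c) and (8) to each group shows that

$$\max\Big(|\xi[X']|-\frac{2\alpha'\rho}{s+2}\Big)_+$$

has $L_q$-norm $o(\rho)$.

Let $\Delta$ be the sum of these three maxima, the remainder in Lemma 4, and the largest error over close pairs. The lemma follows from Lemma 4 and the definition of $\tau$. ∎

## References

K. Bertin. Asymptotically exact minimax estimation in sup-norm for anisotropic Hölder classes. *Bernoulli*, 10(5):873–888, 2004.

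K. Bertin. Sharp adaptive estimation in sup-norm for d-dimensional Hölder classes. *Math. Methods Statist.*, 14(3):267–298, 2005.

T. T. Cai and M. G. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.*, 32(2):552–576, 2004.

T. T. Cai and M. G. Low. On adaptive estimation of linear functionals. *Ann. Statist.*, 33(5):2311–2343, 2005.

D. L. Donoho. Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields*, 99:145–170, 1994.

A. Goldenshluger and O. Lepski. Universal pointwise selection rule in multivariate function estimation. *Bernoulli*, 14(4):1150–1190, 2008.

Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

A. Juditsky and A. Nemirovski. Near-optimal recovery of linear and N-convex functions on unions of convex sets. arXiv:1804.00355, 2018.

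G. Kerkyacharian, O. Lepski, and D. Picard. Nonlinear estimation in anisotropic multi-index denoising. *Probab. Theory Related Fields*, 121(2):137–170, 2001.

J. Klemelä and A. B. Tsybakov. Sharp adaptive estimation of linear functionals. *Ann. Statist.*, 29(6):1567–1600, 2001.

N. Klutchnikoff. *Sur l'estimation adaptative de fonctions anisotropes*. PhD thesis, Université Aix-Marseille I, 2005.

N. Klutchnikoff. Pointwise adaptive estimation of a multivariate function. *Math. Methods Statist.*, 23(2):132–150, 2014.

A. P. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.*, 38:737–743, 1993.

O. V. Lepski. A problem of adaptive estimation in Gaussian white noise. *Teor. Veroyatnost. i Primenen.*, 35(3):459–470, 1990.

O. V. Lepski and V. G. Spokoiny. Optimal pointwise adaptive methods in nonparametric estimation. *Ann. Statist.*, 25(6):2512–2546, 1997.

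N. Serdyukova. Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208, 2026.

A. B. Tsybakov. Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.*, 26(6):2420–2469, 1998.
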